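# Distribution-Free Exponential Inequalities for the Resubstitution Estimate with Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—A discrimination rule uses a labeled sample of size $n$ to guess the state $\theta\in\{1,\dots,M\}$ of an observation $X$ in $\mathbb R^d$. Call the rule $k$-blind if all it learns about the $k$ sample points nearest to $X$ is how many are in each state, and $K$-local if it ignores all but the $K$ nearest. Let $L_n$ be its probability of error given the sample, and $L_n^R$ its error frequency on the sample. For every $k$-blind, $K$-local rule and every distribution we show that
$$P\{|L_n^R-L_n|\ge\sqrt{AM/k}+\epsilon\}\le 2\exp\bigl(-nk\epsilon^2/(AK)\bigr),$$
where $A$ depends only on $d$. The orders $1/\sqrt k$ and $nk/K$ cannot be improved. For the $k$-nearest neighbor rule the exponent is proportional to $n$ whatever the value of $k$, whereas the deleted and holdout estimates are shown to have exponents of order at most $(n/k)\log 2k$.

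## I. INTRODUCTION

Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent pairs with a common unknown distribution on $\mathbb R^d\times\{1,\dots,M\}$. A discrimination rule forms a guess $\hat\theta$ of $\theta$ from $X$ and the last $n$ pairs. Distances may be measured in any norm. As in Devroye and Wagner [1], we attach to the observations independent variables $Z,Z_1,\dots,Z_n$, uniform on $[0,1]$, and rank points equidistant from $X$ by the size of $|Z-Z_i|$. The data $V_n$ are the $n$ triples $(X_i,\theta_i,Z_i)$, and $(X^j,\theta^j,Z^j)$ is the triple of rank $j$ as seen from $(X,Z)$.

Let $\tau$ be the *tally* of the $k$ nearest neighbors, that is, the vector whose $u$th entry counts the indices $j\le k$ with $\theta^j=u$. For $1\le k\le K\le n$, we call a rule *$k$-blind and $K$-local* if
$$\hat\theta=\hat\theta(V_n,X,Z)=g\bigl(X,Z,\tau,(X^{k+1},\theta^{k+1},Z^{k+1}),\dots,(X^K,\theta^K,Z^K)\bigr)$$
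for a measurable function $g$. Thus the $k$ nearest neighbors vote by secret ballot, and the next $K-k$ may be used in any way. When $K=n$ there is no locality assumption.

The main example is the $k$-nearest neighbor rule, with $K=k$, which selects the state with the largest tally. Throughout, a tied vote goes to the smallest of the tied states. Other examples are votes with thresholds depending on $X$, weighted votes whose first $k$ weights are equal, and the rule that reports the parity of the vote.

The quantity to be estimated is $L_n=P\{\hat\theta\ne\theta\mid V_n\}$. The resubstitution estimate is
$$L_n^R=\frac1n\sum_{i=1}^n I\{\hat\theta(V_n,X_i,Z_i)\ne\theta_i\}.$$
The deleted estimate $L_n^D$ removes the $i$th triple from $V_n$ before classifying it. The holdout estimate $L_n^H$ is the error frequency on the first $s$ triples when only the other $n-s$ are used as data.

Following the second-moment bound of Rogers and Wagner [2], Devroye and Wagner [1] obtained exponential bounds for $L_n^D$ and $L_n^H$ with the $k$-nearest neighbor rule. Their exponents have order $n\epsilon^3/k$ for fixed $d$. Later bounds also deteriorate with $k$. The inequalities for $L_n^D$ about its mean in [3, Th. 24.4] and in Celisse and Mary-Huard [4] have exponents of order $n\epsilon^2/k^2$. Bax, Weng, and Tian [5] combine several holdouts to obtain dimension-free confidence intervals with width of order $\sqrt{(k+\log n)/n}$. An exponent free of $k$ does occur in the strong consistency theorem [3, Th. 11.1], but that bound compares $L_n$ with the Bayes risk and applies only beyond a sample size that depends on the distribution.

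For resubstitution, [1] shows that $E(L_n^R-L_n)^2=O(1/\sqrt k)$ when $M=2$. The resulting tail bound does not tend to zero with $n$. Exponential bounds for $L_n^R$ ordinarily come from a small class of possible classifiers [6], [7] or from uniform stability [8]; see [9] for a recent account of these and related conditions. Neither is available here. One vote can reverse a decision. Moreover, on the line, with $k$ odd and alternating states, the decision changes at $n-k$ points that can be perturbed independently, so the Vapnik–Chervonenkis dimension is at least $n-k$.

We ask whether $L_n^R$ has a distribution-free exponential bound nevertheless, and what property of the rule would account for it. The answer is that blindness suffices, with no need for a majority vote. For large $k$, resubstitution turns out to have the best worst-case exponent of the three estimates.

## II. RESULTS

Put $A=10^{4(d+2)}$. This value is much too large for numerical use, and we have not tried to reduce it. The example at the end of this section shows that exponential growth in $d$ is unavoidable. Theorems 1–3 hold for every distribution and every $\epsilon>0$.

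*Theorem 1:* For every $k$-blind, $K$-local rule,
$$P\{|L_n^R-L_n|\ge\sqrt{AM/k}+\epsilon\}\le 2e^{-nk\epsilon^2/(AK)}.\tag{1}$$

For the $k$-nearest neighbor rule the right side is $2e^{-n\epsilon^2/A}$ for all $k\le n$. In particular, $L_n^R-L_n\to0$ with probability one whenever $k\to\infty$, however slowly or quickly. At the other extreme, $K=n$, every $k$-blind rule obeys (1) with right side $2e^{-k\epsilon^2/A}$. In fixed dimension, therefore, a rule can overfit only by learning more about its nearest neighbors than their tally.

When the error is small, $1/\sqrt k$ improves to $1/k$.

*Theorem 2:* For every $k$-blind, $K$-local rule and every $\delta>0$,
$$P\Bigl\{|L_n^R-L_n|\ge\delta(L_n^R+L_n)+\frac1\delta\Bigl(\frac{AM}{k}+\epsilon\Bigr)\Bigr\}\le 2e^{-nk\epsilon/(AK)}.\tag{2}$$

For instance, $\delta=1/3$ gives $L_n\le 2L_n^R+5(AM/k+\epsilon)$ outside the event in (2).

An exponent proportional to $n$ leaves room to choose both the metric and $k$ from the same data.

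*Theorem 3:* Let $X$ take values in $\mathbb R^p$. Let $\hat k\in\{1,\dots,n\}$ and the $d\times p$ matrix $\hat\Pi$ be arbitrary measurable functions of $V_n$. For the $\hat k$-nearest neighbor rule based on the Euclidean length of $\hat\Pi(X-X_i)$,
$$P\Bigl\{|L_n^R-L_n|\ge\sqrt{AM/\hat k}+\epsilon\Bigr\}\le 2n(8n)^{3pd}e^{-n\epsilon^2/A}.\tag{3}$$

Here $A$ depends on $d$ but not on $p$.

We turn to the sharpness of (1). Suppose that $M=2$, $k$ is odd, and $\theta$ is a fair coin independent of $X$, so that $L_n=1/2$. Under the $k$-nearest neighbor rule, a sample point casts the deciding vote on itself whenever the other $k-1$ votes are tied. This has probability at least $1/\sqrt{2k}$. Hence $E(L_n-L_n^R)\ge1/\sqrt{8k}$, and a term of order $1/\sqrt k$ is needed in (1). The exponent also has the correct order for all $k$, $K$, and $n$.

*Theorem 4:* Let $d=1$, $M=2$, and $1\le k\le K\le n$. There are a $k$-blind, $K$-local rule and a distribution for which
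$$P\{L_n-L_n^R\ge1/4\}\ge e^{-10^5nk/K}.$$

The other two estimates admit no bound like (1).

*Theorem 5:* Consider the $k$-nearest neighbor rule with $d=1$, $M=2$, and $k<n$ odd. Let $\hat L_n$ be either $L_n^D$, or $L_n^H$ with any $1\le s\le n-k$. There is a distribution for which
$$P\{|\hat L_n-L_n|\ge1/16\}\ge(2^{16}k)^{-n/k}.$$

Our convention on tied votes matters. In [1] a tied vote is settled by the nearest voter. That rule agrees with ours for $M=2$ and odd $k$, but for even $k$ it is not $k$-blind, and (1) fails for it. Indeed, with $k=n$ even and fair-coin states, the vote is tied with probability at least $1/\sqrt{2n}$, and then $L_n^R=0$ while $L_n=1/2$.

The dependence on $d$ can be seen from a variant of the holdout example in [1].

*Example:* Use the Euclidean $k$-nearest neighbor rule with $M=2$, $k\ge3$ odd, $n=4(k-1)$, and $d\ge32\ln n$. There are $n^2$ unit vectors in $\mathbb R^d$ at mutual distances greater than one, since two random vectors with entries $\pm1/\sqrt d$ have inner product at least $1/2$ with probability at most $e^{-d/8}\le n^{-4}$. Let $X$ be the origin with probability $1/4$, and otherwise be uniform on these vectors. Let $\theta$ be an independent fair coin.

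With probability at least $1/(2(n+1)^2)$, exactly $k-1$ sample points are at the origin, their states are evenly divided, and the remaining points are distinct. Each remaining point then decides its own vote, so $L_n^R\le1/4$ while $L_n=1/2$. Taking $\epsilon=1/8$, we see that any constant $A$ for which (1) holds must be at least a fixed multiple of $n/\ln n$. Since $n$ may be of order $e^{d/32}$, this is exponential in $d$.

## III. PROOFS

We pool the data with a second sample, as in [6], and cut the pooled points into lists in which every point has all its predecessors among its $k$ nearest neighbors. Read backward, such a list yields a martingale, because a blind rule sees only the tally of the part not yet read. The geometric work is to show that few lists are needed and that their dependence on one another can be controlled.

Several ingredients are borrowed. That an exact tally can conceal individual votes is familiar from work on privacy [10]. Lemma 1 combines Stone's cones [11] with a standard greedy covering argument, and the forest in Lemma 2 is modeled on net-trees [12]. Reverse martingales for finite populations appear in [13], and the use of Hölder's inequality across color classes in [14].

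Write $S(c,r)$ for the closed ball with center $c$ and radius $r$ in a normed space of dimension $D$. We use two elementary facts.

- a) A subset of $S(c,R)$ with mutual distances greater than $r$ has at most $(1+2R/r)^D$ points. This follows by comparing volumes.
- b) A ball of radius at least $r$ that meets $S(c,r)$ contains a ball of radius $r$ centered in $S(c,2r)$. To see this, shrink it toward a common point.

*Lemma 1:* Consider a finite family of closed balls with positive radii. Call a list of balls a *chain* if each ball contains the centers of its predecessors. If the balls have a common point, the family can be partitioned into at most $5^D$ chains. If no more than $\nu$ of the balls are pairwise disjoint, it can be partitioned into at most $25^D\nu$ chains.

*Proof:* Let $o$ be a common point. By a), the unit sphere can be partitioned into at most $5^D$ sets of diameter at most one. Group the balls according to the set containing the direction from $o$ to the center, giving $o$ itself any direction. List each group by increasing distance from $o$. If $x=o+su$ and $y=o+tv$ are centers in one group, with $u,v$ unit vectors and $t\le s$, then
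$$\|x-y\|\le(s-t)+t\|u-v\|\le s.$$
The ball centered at $x$ has radius at least $s$, so it contains $y$.

For the second claim, examine the balls by increasing radius, and select each one that is disjoint from those already selected. Every ball meets a selected ball $S(c,r)$ whose radius is no larger than its own. Choose a maximal subset of $S(c,2r)$ with mutual distances greater than $r$. It has at most $5^D$ points, and by b) the given ball contains one of them. Thus there is a set of at most $5^D\nu$ points that meets every ball, and the first claim applies at each point.

Now let $T$ be a set of $N$ points in this space such that, for each $i\in T$, the distances from $i$ to the points of $T$ are distinct. Fix $1\le k<q\le N$. Let $B_i$ and $W_i$ consist of the $k$ and the $q$ points of $T$ nearest to $i$, counting $i$ itself. We call a list of points of $T$ a chain if, for each $i$ in the list, all predecessors of $i$ belong to $B_i$.

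*Lemma 2:* Each point of $T$ belongs to at most $5^Dq$ of the sets $W_i$. Moreover, $T$ can be partitioned into at most
$$H=5\cdot10^{4D}q/k$$
classes, each of which is a disjoint union of chains $C_1,\dots,C_m$ with $m\le3N/q$ and
$$W_i\cap C_b=\varnothing\quad\text{whenever } i\in C_a \text{ and } a<b.\tag{4}$$

*Proof:* Let $R_i$ be the distance from $i$ to the farthest point of $W_i$. Choose $0<r_i<R_i$ with $B_i=T\cap S(i,r_i)$. The triangle inequality gives
$$R_j\le R_i+\|i-j\|.\tag{5}$$
By Lemma 1, the balls $S(i,R_i)$ containing a given point form at most $5^D$ chains of balls. Each has at most $q$ members, because its last ball contains all its centers. This proves the first assertion. We construct the partition in five steps.

1\) *Cells and colors.* For each integer $\ell$, put $\rho=2^\ell$ and consider the points with $\rho/2<R_i\le\rho$. Among them choose a maximal set of centers at mutual distances greater than $\rho/4$, and assign each of these points to a center within $\rho/4$ of it. The points assigned to one center form a *cell* $Q$, with center $c(Q)$ and *size* $\rho(Q)=\rho$.

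By a), at most $65^D$ centers of size $\rho$ lie within $8\rho$ of a given one, including itself. Color the cells of each size greedily with $65^D$ colors, and record $\ell$ modulo 5 as part of the color. This gives at most $5\cdot65^D$ colors with the following property. Two cells of one color either have sizes differing by a factor of at least 32, or have a common size $\rho$ and centers more than $8\rho$ apart. In steps 2)–4), all cells have one fixed color.

2\) *A forest.* The *parent* of $Q$ is the cell $P$ of smallest size such that
$$\rho(P)>\rho(Q),\qquad\|c(P)-c(Q)\|\le4\rho(P),\tag{6}$$
if there is one. At most one cell of each size satisfies (6). Summing a geometric series shows that $\|c(P)-c(Q)\|\le5\rho(P)$ for every ancestor $P$ of $Q$. Put
$$U(Q)=S\bigl(c(Q),3\rho(Q)/2\bigr),\qquad U^*(Q)=S\bigl(c(Q),6\rho(Q)\bigr).$$
Then $W_i\subset U(Q)$ for $i\in Q$. Also $U(Q)\subset U^*(P)$ whenever $Q$ is $P$ or a descendant of $P$.

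We claim that if $P\ne Q$ and $U(P)$ meets $U(Q)$, then one cell is an ancestor of the other. Say $\rho(Q)\le\rho(P)$. The centers are within $3\rho(P)$ of each other, so the sizes differ. Among $Q$ and its ancestors, let $Q'$ be the largest whose size is less than $\rho(P)$. Then
$$\|c(P)-c(Q')\|\le3\rho(P)+5\rho(P)/32\le4\rho(P).$$
Hence $Q'$ has a parent of size at most $\rho(P)$. By the choice of $Q'$ that size equals $\rho(P)$, so the parent is $P$. This proves the claim.

Suppose next that $i\in P$, $j\in Q\ne P$, and $j\in W_i$. Then $j\in U(P)\cap U(Q)$, and (5) gives $\rho(Q)<2R_j\le4R_i\le4\rho(P)$. Thus $Q$ cannot be an ancestor of $P$. We have shown that
$$\text{for } i\in P,\ W_i \text{ meets no cells other than } P \text{ and its descendants.}\tag{7}$$

3\) *Runs.* Let the *weight* of $Q$ be the number of points of $T$ that lie in $U(Q)$ but in no $U(Q')$ with $Q'$ a descendant of $Q$. By the claim, no point is counted twice, so the total weight is at most $N$. A leaf has weight at least $q$. There are therefore at most $N/q$ leaves, and at most $N/q$ cells with two or more children.

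Examine the cells by increasing size. Append $Q$ to the run of its child if it has exactly one child and the enlarged run, excluding its first cell, has total weight less than $q$. Otherwise begin a new run with $Q$.

If a cell with exactly one child begins a run, then that cell and the cells after the first in its child's run have combined weight at least $q$. These collections are disjoint for different such cells, so this happens at most $N/q$ times. Hence there are at most $3N/q$ runs.

4\) *Chains in a run.* Let $Q_1,\dots,Q_t$ be a run, and write $c=c(Q_1)$ and $\rho=\rho(Q_1)$. Consider any pairwise disjoint balls $S(i,r_i)$ with $i\in Q_1\cup\dots\cup Q_t$. They are of four kinds.

- If $i\in Q_1$ and $r_i\ge\rho/4$, the ball contains $c$. There is at most one such ball.
- If $i\in Q_1$ and $r_i<\rho/4$, the ball lies in $S(c,\rho/2)$, so $B_i\subset W_c$. There are at most $q/k$ such balls.
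- If $i\notin Q_1$ and the ball misses $U^*(Q_1)$, every point of $B_i$ is counted in the weight of one of $Q_2,\dots,Q_t$. There are at most $q/k$ such balls.
- If $i\notin Q_1$ and the ball meets $U^*(Q_1)$, then (5) gives $16\rho<R_i\le\rho+6\rho+r_i$, so $r_i>6\rho$. By b), the ball contains a ball of radius $6\rho$ centered in $S(c,12\rho)$. These new centers are more than $12\rho$ apart, so by a) there are at most $3^D$ of them.

The total is at most $1+2q/k+3^D\le6^Dq/k$. By Lemma 1, the points of the run can be partitioned into at most $150^Dq/k$ chains. Number these chains in any way.

5\) *Classes.* A class consists of the chains having a given color and a given number. There are at most $5\cdot65^D\cdot150^Dq/k\le H$ classes, and each contains at most one chain from each run of its color.

Order the chains of a class by the size of the first cell of their run. By (7), if $i$ is in one run and $W_i$ meets another run of the same color, it does so in a descendant of the first cell of the run of $i$. The other run therefore comes earlier. This proves (4).

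The next lemma collects the moment bounds we need. Write $x_+=\max(x,0)$.

*Lemma 3:* Let $N$ be even, and let $\sigma$ be uniform on the vectors in $\{-1,1\}^N$ with sum zero.

(i) Take $J$ disjoint lists of indices. For each listed index $i$, let $\bar\sigma_i$ be the average of $\sigma$ over $i$ and its predecessors in its list. For $\lambda>0$,
$$E\exp\Bigl\{\frac\lambda8\sum_i(\bar\sigma_i-2\lambda)_+\Bigr\}\le2^J.$$

(ii) Let $W$ be an $N\times N$ matrix with singular values $s_j$. If $\beta\ge0$ and $16\beta\max_j s_j^2\le1$, then
$$E\exp\{\beta\|W\sigma\|_2^2\}\le\exp\Bigl\{8\beta\sum_js_j^2\Bigr\}.$$

*Proof:* Let $\xi_1,\xi_2,\dots$ be independent fair signs, and put $\xi=(\xi_1,\dots,\xi_N)$ and $G_t=\xi_1+\dots+\xi_t$. We may obtain $\sigma$ from $\xi$ by reversing $|G_N|/2$ of the majority signs, chosen at random. Symmetry under permutations and under change of sign gives $E(\xi\mid\sigma)=c\sigma$, where
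$$c=\frac1NE\sum_i\xi_i\sigma_i=1-\frac{E|G_N|}{N}\ge\frac12.$$
For a convex function $\phi$, the function $t\mapsto E\phi(t\xi)$ is even and convex. Jensen's inequality therefore yields
$$E\phi(\sigma)\le E\phi(\xi/c)\le E\phi(2\xi).\tag{8}$$

For (i), let $N(u)$ count the times $t\ge1$ with $G_t\ge ut$, where $u>0$. If $N(u)\ge x$, the supermartingale $\exp(uG_t-u^2t/2)$ reaches $e^{u^2x/2}$. By the maximal inequality, $P\{N(u)\ge x\}\le e^{-u^2x/2}$, and so $Ee^{u^2N(u)/4}\le2$. Now
$$\frac\lambda4\sum_{t\ge1}\Bigl(\frac{G_t}{t}-\lambda\Bigr)_+=\int_\lambda^\infty\frac{u^2N(u)}4\,\frac{\lambda\,du}{u^2},$$
and $\lambda\,du/u^2$ is a probability measure on $(\lambda,\infty)$. By Jensen's inequality, the exponential of the left side has expectation at most 2. Assertion (i) follows from (8) and the independence of $\xi$ on different lists.

For (ii), we use the Gaussian device of [15]. If $\zeta$ is an independent standard normal vector, then (8) and $\cosh x\le e^{x^2/2}$ give
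$$Ee^{\beta\|W\sigma\|_2^2}\le Ee^{4\beta\|W\xi\|_2^2}=Ee^{\sqrt{8\beta}\,\zeta\cdot W\xi}\le Ee^{4\beta\|W^{\mathsf T}\zeta\|_2^2}=\prod_j(1-8\beta s_j^2)^{-1/2}.$$
Finally, $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$.

*Lemma 4:* Fix a $k$-blind, $K$-local rule and $N=2n$ triples $(x_i,\theta_i,z_i)$ such that, for each $i$, the numbers $|z_i-z_j|$, $1\le j\le N$, are distinct. With $\sigma$ as in Lemma 3, use the triples having $\sigma_j=1$ as data. Let $e_i$ be the indicator that the decision at $(x_i,z_i)$ differs from $\theta_i$. For $\delta>0$ and either choice of sign,
$$E\exp\Bigl\{\frac{8k}{AK}\sum_{i=1}^Ne_i(\pm\delta\sigma_i-\delta^2)\Bigr\}\le e^{Mn/K}.\tag{9}$$

*Proof:* For small $\eta>0$, the norm $\|x\|+\eta|z|$ on $\mathbb R^{d+1}$ reproduces, without ties, all the rankings among the points $(x_i,z_i)$. Apply Lemma 2 to these points with $D=d+1$ and $q=\min(4K,N)$. Put
$$f_i=e_i\,I\{W_i\text{ contains at least }K\text{ data points}\}.$$
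As a function of $\sigma$, $f_i$ has two properties.

- It depends only on the signs in $W_i$, by $K$-locality.
- It is unchanged when signs are permuted among points of $B_i$ having the same state.

For the second property, note that $B_i$ contains at most $k$ data points, and that they precede all other data points in the ranking from $i$. Such a permutation therefore changes neither the tally of the $k$ nearest data points nor the data points of higher rank. It also preserves the number of data points in $W_i$.

Fix a class with chains $C_1,\dots,C_m$. For $i\in C_a$, let $I_i$ consist of $i$ and its predecessors in $C_a$, so that $I_i\subset B_i$. Let $\mathcal F_i$ be the $\sigma$-field generated by the signs outside $I_i\cup C_{a+1}\cup\dots\cup C_m$, together with the $M$ sums
$$\sum_{j\in I_i,\ \theta_j=u}\sigma_j,\qquad 1\le u\le M.$$
By (4) and the two properties above, $f_i$ is $\mathcal F_i$-measurable. By exchangeability, $E(\sigma_i\mid\mathcal F_i)=\bar\sigma_i$, the average sign of the points of $I_i$ having state $\theta_i$.

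Visit the chains in the order $C_1,\dots,C_m$, reading each from its last point to its first. Along this route the fields $\mathcal F_i$ increase, and $\sigma_i$ is measurable with respect to every field after $\mathcal F_i$. Put $\lambda=2\delta/5$. Hoeffding's bound $Ee^{t(Y-EY)}\le e^{t^2/2}$ for $|Y|\le1$ [16], applied conditionally at each step, gives
$$Ee^{Y_1}\le1,\qquad Y_1=\sum_if_i\bigl(\lambda(\sigma_i-\bar\sigma_i)-\lambda^2/2\bigr),$$
where the sum is over the class. Splitting each chain by state produces at most $3MN/q$ lists. Lemma 3(i) then gives
$$Ee^{Y_2/8}\le2^{3MN/q},\qquad Y_2=\lambda\sum_i(\bar\sigma_i-2\lambda)_+.$$
The sum of $f_i(\lambda\sigma_i-5\lambda^2/2)$ over the class is at most $Y_1+Y_2$. By Hölder's inequality,
$$Ee^{(Y_1+Y_2)/9}\le(Ee^{Y_1})^{1/9}(Ee^{Y_2/8})^{8/9}\le e^{2MN/q}.$$
Since there are at most $H$ classes, a second application of Hölder's inequality yields
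$$E\exp\Bigl\{\frac1{9H}\sum_{i=1}^Nf_i(\lambda\sigma_i-5\lambda^2/2)\Bigr\}\le e^{2MN/q}.\tag{10}$$

It remains to replace $f_i$ by $e_i$. Let $F$ count the sets $W_i$ with fewer than $K$ data points. If $q=N$, then $F=0$. Otherwise $q=4K$, and the signs in each such set have sum below $-q/2$. In both cases
$$F\le4\|W\sigma\|_2^2/q^2,$$
where $W$ is the matrix whose $i$th row is the indicator of $W_i$. Its row sums equal $q$, and its column sums are at most $5^Dq$ by Lemma 2. Hence $\max_js_j^2\le5^Dq^2$, while $\sum_js_j^2=Nq$. Lemma 3(ii) with $\beta=4/(90Hq^2)$ shows that
$$Ee^{F/(90H)}\le e^{2MN/q}.\tag{11}$$

Since $\lambda\sigma_i-5\lambda^2/2\le1/10$, replacing $f_i$ by $e_i$ increases the sum in (10) by at most $F/10$. Also $\lambda\sigma_i-5\lambda^2/2=\frac25(\delta\sigma_i-\delta^2)$. Thus (10), (11), and the Cauchy–Schwarz inequality give
$$E\exp\Bigl\{\frac1{45H}\sum_{i=1}^Ne_i(\delta\sigma_i-\delta^2)\Bigr\}\le e^{4Mn/q}.$$
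The exponent on the left of (9) is the exponent on the left here multiplied by $360Hk/(AK)$. This factor is at most $q/(4K)\le1$, so Jensen's inequality proves (9) with the plus sign.

For the minus sign, use $-\sigma_i$ and $-\bar\sigma_i$ in $Y_1$ and $Y_2$, keeping the same $e_i$, $f_i$, and $F$. The argument is unchanged, since $-\sigma$ has the same distribution as $\sigma$.

*Proof of Theorems 1 and 2:* Draw $n$ further independent triples, and let $L_n'$ be the error frequency on them of the rule built from $V_n$. List all $2n$ triples in random order, and put $\sigma_i=1$ on the original data and $\sigma_i=-1$ on the others. With probability one the list satisfies the hypothesis of Lemma 4, and given the list, $\sigma$ has the distribution required there. Furthermore,
$$\sum_ie_i\sigma_i=n(L_n^R-L_n'),\qquad\sum_ie_i=n(L_n^R+L_n').$$
The exponent in (9) is thus affine in $L_n'$, and $E(L_n'\mid V_n)=L_n$. Jensen's inequality, conditionally on $V_n$, gives
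$$E\exp\Bigl\{\frac{8nk}{AK}\Bigl[\pm\delta(L_n^R-L_n)-\delta^2(L_n^R+L_n)-\frac{AM}{8k}\Bigr]\Bigr\}\le1.\tag{12}$$

On the event in (2), the bracket is at least $\epsilon$ for one of the two signs. Markov's inequality proves Theorem 2.

For Theorem 1, put $u=\sqrt{AM/k}+\epsilon$ and $\delta=u/4$. If $|L_n^R-L_n|\ge u$, then, since $L_n^R+L_n\le2$, the bracket is at least
$$\frac{u^2}4-\frac{u^2}8-\frac{AM}{8k}\ge\frac{\epsilon^2}8$$
for one of the signs. Markov's inequality now gives (1).

*Proof of Theorem 3:* Pool the two samples as above, and condition on the list. For a $d\times p$ matrix $\Pi$, all rankings among the pooled points are determined by the signs, including zero, of the quantities
$$\|\Pi(x_i-x_j)\|_2^2-\|\Pi(x_i-x_l)\|_2^2.$$
These are $(2n)^3$ polynomials of degree at most two in the $pd$ entries of $\Pi$. Warren's theorem, in the form given in [17], states that $m\ge v$ polynomials of degree at most two in $v$ variables have at most $(16em/v)^v$ sign patterns. For $m<v$ there are at most $3^v$. In either case our matrices fall into at most $(8n)^{3pd}$ types.

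Let $\Phi_\pm(k,\Pi)$ be the exponent in (12) for the $k$-nearest neighbor rule based on $\Pi$, with $K=k$, with $\delta=(\sqrt{AM/k}+\epsilon)/4$, and with $L_n'$ in place of $L_n$. Matrices of one type give the same function of $\sigma$. Lemma 4, applied to the triples $(\Pi x_i,\theta_i,z_i)$, shows that $e^{\Phi_\pm(k,\Pi)}$ has conditional expectation at most one. Summing over $k$ and over the types, we obtain
$$Ee^{\Phi_\pm(\hat k,\hat\Pi)}\le n(8n)^{3pd}.$$
Since $\hat k$ and $\hat\Pi$ are functions of $V_n$, Jensen's inequality again replaces $L_n'$ by $L_n$. The last step of the preceding proof then gives (3).

*Proof of Theorem 4:* We use the parity strategy from guessing games [18]. Let $X$ be uniform on the sites $0,\dots,32n-1$, and let $\theta$ be an independent fair coin, so that $L_n=1/2$. Put $h=4096k$. Call sites $x$ and $y$ *linked* if $\lfloor x/K\rfloor=\lfloor y/K\rfloor$ and $x\equiv y\pmod h$. This equivalence relation has $J\le33nh/K$ classes. The rule decides 2 if and only if an odd number of the neighbors of ranks $k+1,\dots,K$ have state 2 and lie at sites linked to $X$.

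Call a sample point *good* if it is alone at its site and, as seen from it, all other sample points at linked sites have ranks in $\{k+1,\dots,K\}$. A point shares its site with probability at most $1/32$. If $h\ge K$, distinct sites are never linked, and this is the only way to fail.

If $h<K$, distinct linked sites are at distance between $h$ and $K-1$. Any other failure then requires one of two events.

- At least $K$ other points lie at distance less than $K$. The expected number of such points is at most $K/16$, so this has probability at most $1/16$.
- Fewer than $k$ other points lie at distance less than $h$. Given the site, their number is binomial with mean $\mu\ge(n-1)h/(32n)\ge64k$. By Chebyshev's inequality this has probability at most $\mu/(\mu-k)^2\le1/32$.

Thus each point fails to be good with probability at most $1/8$. With probability at least $1/2$, at least $3n/4$ points are good.

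Given all the $X_i$ and $Z_i$, the probability that every class contains an even number of points of state 2 is at least $2^{-J}$. When this occurs, every good point is classified correctly. Hence
$$P\{L_n^R\le1/4\}\ge2^{-J-1}\ge e^{-10^5nk/K}.$$

*Proof of Theorem 5:* Write $k=2r-1$ and $J=\lfloor n/(2r)\rfloor$. For $1\le j\le J$, put mass $r/n$ on the atom $4^j$ with state 1, and mass $r/n$ on the atom $4^j+1$ with state 2. Put any remaining mass on $4^{J+1}$ with state 2.

Let $\mathcal E$ be the event that every atom receives exactly its expected number of sample points. The bounds $\sqrt{2\pi m}\,(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$ give
$$P(\mathcal E)\ge\sqrt{2\pi n}\,(e\sqrt r)^{-2J}(e\sqrt n)^{-1}\ge\tfrac12(e^2k)^{-n/k}.\tag{13}$$
On $\mathcal E$, each paired atom supplies a majority of its own $k$ neighbors. The last atom is also classified correctly, because the atom nearest to it has $r$ points of the same state. Thus $L_n=0$.

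Deleting a point from a pair leaves that pair with $k$ points, $r$ of them in the opposite state. Hence $L_n^D\ge2rJ/n\ge1/2$ on $\mathcal E$, which proves the assertion for $L_n^D$.

For the holdout estimate, suppose first that $s\ge16J$, and condition on $\mathcal E$. Let $a_j$ and $b_j$ be the numbers of points held out from the two atoms of pair $j$. If either is positive, at most $k$ points remain in the pair. The two atoms rank all other atoms in the same order, so they then receive the same tally and the same decision. Therefore
$$sL_n^H\ge\sum_j\min(a_j,b_j)=\frac12\sum_j\bigl(a_j+b_j-|a_j-b_j|\bigr).$$
The holdout is a sample without replacement from the $n$ points. Thus $a_j+b_j$ has conditional mean $2rs/n$, and $(a_j-b_j)^2$ has conditional mean at most $2rs/n$. Since $n/2\le2rJ\le n$,
$$E(L_n^H\mid\mathcal E)\ge\frac1{2s}\Bigl(\frac s2-\sqrt{Js}\Bigr)\ge\frac18.$$
It follows that $P\{L_n^H\ge1/16\mid\mathcal E\}\ge1/16$, and (13) gives the result.

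If $s<16J$, take instead any distribution in which $\theta$ is a fair coin independent of $X$. Then $L_n=1/2$, while $P\{L_n^H=0\}=2^{-s}\ge2^{-16n/k}$.
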